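# Which Nonzero Kernels Can Explain a Hawkes Process With a Continuous Random Background?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hawkes model splits a user's activity into a background preference and a part triggered by past events. Hidden changes of preference also produce bursts, so a perfect fit need not certify this split. We consider a univariate Hawkes process with a nonzero, continuous, nonnegative, integrable kernel $h$ and any exogenous random background $M$ with continuous positive paths. We determine every nonzero kernel that reproduces its law when paired with a completely unrestricted exogenous background. The only one is $h$, unless $h(t)=\alpha e^{-\beta t}$ and $e^{\beta t}M(t)$ is almost surely nondecreasing. In that case the other solutions are the multiples $\theta h$ with $0<\theta<1$ and $\theta e^{(1-\theta)\alpha/\beta}\le 1$, and we construct their backgrounds explicitly. For non-exponential $h$ we also exclude the zero kernel, provided that $M$ is bounded at each time or is log-Gaussian with nonnegative covariance. The low rank Hawkes recommender falls in the exceptional case. We show that hidden preferences of rank $d$ confine its ambiguity to at most $d$ users and items. All results concern exact laws and give no sample complexity.

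## 1 Introduction

Du, Wang, He and Song [1] model the events of each user-item pair by a Hawkes process with a constant base intensity and an exponential triggering kernel. They read the first as a lasting preference and the second as the influence of past consumption. To decide whether history matters, they compare quantile plots of fitted processes. For a service that acts on its model, this reading matters as much as the fit. If events trigger events, a successful recommendation brings further visits. If bursts only reveal a passing taste, it brings none.

Suppose that the fit is perfect. Two questions remain: (1) *which other triggering kernels give the same law once preferences may fluctuate unobserved*, and (2) *does low rank structure remove the ambiguity?* The first is a quantitative form of the old problem of true and apparent contagion [6]. Ruling out the zero kernel does not answer it, because a mixed explanation could still attribute almost all clustering to hidden preferences.

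We answer the first question for all nonzero kernels when the true background has continuous positive paths. We assume nothing about its moments, dependence or stationarity, and the competing background may be any random measure. Kernels are continuous, nonnegative and integrable throughout. The answer is rigid: for a non-exponential kernel, no nonzero alternative exists, however close to the truth. For an exponential kernel, alternatives exist exactly when the background never decays faster than the kernel. They then form an explicit one-parameter family. A constant background satisfies this condition, while a log-Gaussian background with nondegenerate increments does not. For the second question, we show that a rank bound on the hidden preferences identifies the model of [1] outside a few rows and columns.

**Related Work.** Hawkes [2] exhibited a self-exciting process with the same second-order properties as a Cox process, that is, a Poisson process with random intensity. The closest work to ours is by Petrillo [4]. He proves that a stationary Hawkes process with constant background and continuous subcritical kernel is a Cox process exactly when its kernel is exponential or zero. That result compares a constant background with the zero kernel, and we claim no novelty for this comparison. Our main theorem treats random backgrounds and every nonzero competing kernel. Jung and Lee [5] study multivariate Hawkes processes with Cox immigration and compare the structural kernel with that of the best affine predictor. Mohler [7] and Miscouridou et al. [8] fit Hawkes processes with log-Gaussian backgrounds in order to separate the two sources of clustering. Precursors on the Cox side include Kingman's characterization of the renewal processes that are Cox [9] and the mixed Poisson property of the generalized Poisson law [10]. Our proof uses a quantitative form of Kakutani's idea [11] that many small differences make product measures singular.

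## 2 Background on Temporal Point Processes

A *kernel* is a continuous, nonnegative, integrable function on $[0,\infty)$. A *background* is a random locally finite measure on $[0,\infty)$, which we identify with its density when it has one.

The process $\mathrm{Hawkes}(M,h)$ is built as follows [3]. Given $M$, immigrants form a Poisson process with mean measure $M$. Every event, at time $s$ say, independently has a Poisson process of children with intensity $h(t-s)$, $t>s$. When $M$ has a density, the intensity given $M$ and the history is

$$\lambda(t)=M(t)+\sum_{t_i<t}h(t-t_i).\tag{1}$$

The background is exogenous, since it is drawn before any event occurs.

On a window $[0,T]$ write $\langle M,f\rangle=\int_{[0,T]}f\,dM$ and $(Hf)(s)=\int_s^T h(t-s)f(t)\,dt$. Define $G$ in the same way for a kernel $g$. For measurable $\xi:[0,T]\to[0,1]$, the branching structure gives

$$\mathbb E\prod_{t_i\le T}\xi(t_i)=\mathbb E\,e^{-\langle M,\psi\rangle},\qquad \psi=1-\xi e^{-H\psi},\tag{2}$$

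where $\psi$ is the unique bounded solution [3]. These expectations, for continuous $\xi$ and all $T$, determine the law of the process.

We use two further standard facts.

- *Restarting.* Given $M$ and the events up to time $c$, the future is a Hawkes process with kernel $h$ and background $M+\sum_{t_i\le c}h(\cdot-t_i)$.
- *Pringsheim's theorem* [12]. A power series with nonnegative coefficients and finite radius of convergence $\rho>0$ is singular at $\rho$.

## 3 Hawkes Processes With Hidden Preferences

### 3.1 Compatible Kernels

From now on the data follow $\mathrm{Hawkes}(M,h)$, where **$h$ is a nonzero kernel and $M$ has continuous, strictly positive paths**. A kernel $g$ is *compatible* if $\mathrm{Hawkes}(M',g)$ has the same law for some background $M'$. We place no condition on $M'$.

Compatible kernels give the same predictions from observed histories, but they disagree about interventions. If $\int g<1$, one inserted event has on average $\int g/(1-\int g)$ descendants.

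Two conditions will decide which kernels are compatible:

**(E)** $h(t)=\alpha e^{-\beta t}$ for some $\alpha,\beta>0$.

**(D)** With this $\beta$, the function $t\mapsto e^{\beta t}M(t)$ is almost surely nondecreasing.

### 3.2 Trading Self-Excitation for Preference

Assume (E) and (D). Define a measure $\nu$ by

$$\nu(\{0\})=M(0)/\alpha,\qquad \nu(dt)=\alpha^{-1}e^{-\beta t}\,d\big(e^{\beta t}M(t)\big)\quad\text{on }(0,\infty).$$

Let $0\le\theta<1$ satisfy

$$\theta e^{(1-\theta)\alpha/\beta}\le1.\tag{3}$$

This holds for every such $\theta$ when $\alpha\le\beta$. Given $M$, we construct a new background $M'$.

(a) **Case $0<\theta<1$.** Put $q=1-\theta$. Batches of $k\ge1$ hidden particles arrive as a Poisson process with mean measure $(q^k/k)\,\nu$. Independently, each particle dies at rate $c_0=(\beta/q)\log(1/\theta)-\alpha$, and is replaced by $k\ge2$ particles at rate $c_k=\beta q^{k-1}/(k(k-1))$. Condition (3) says that $c_0\ge0$. With $K_t$ the number of particles, set $M'(t)=\theta M(t)+\theta\alpha K_t$.

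(b) **Case $\theta=0$.** Take a gamma random measure with shape $\nu$ and unit scale. Each of its atoms starts an independent continuous-state branching process [13] with branching mechanism

$$\Psi(p)=\beta(1+p)\log(1+p)-\alpha p=(\beta-\alpha)p+\beta\int_0^\infty(e^{-py}-1+py)\frac{e^{-y}}{y^2}\,dy .$$

With $X_t$ the total mass, set $M'(t)=\alpha X_t$.

**Proposition 1.** *Under (E), (D) and (3), $\mathrm{Hawkes}(M',\theta h)$ and $\mathrm{Hawkes}(M,h)$ have the same law.*

The hidden population never reacts to the events. All proofs are in the appendix.

## 4 Identification of the Triggering Kernel

### 4.1 Nonzero Kernels

Our main result says that this construction gives every nonzero alternative.

**Theorem 1.** *Let $h$ be a nonzero kernel and let $M$ have continuous positive paths. A nonzero kernel $g\ne h$ is compatible if and only if (E) and (D) hold and $g=\theta h$ for some $\theta\in(0,1)$ satisfying (3).*

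The proof has three steps. First, histories with many events force $g=\theta h$. Second, $M'/\theta$ must agree with $M$ modulo $h(0)$. Conditioning on this common remainder fixes a continuous $M$ up to a constant, which removes its randomness without any moment assumption. Third, a suitable change of measure turns the values of $M'$ on a grid into independent gamma variables. An earlier event shifts their shape parameters, but it changes the law of an exogenous background only by a density. As the grid is refined, these two facts can be reconciled only if $h$ is exponential.

**Remark.** Continuity of $M$ cannot simply be dropped. The discontinuous background in (a), with kernel $\theta h$, is compatible with the larger kernel $h$.

The necessity part of Theorem 1 also applies to stationary processes of finite rate, provided that $h$ has a nonincreasing integrable majorant. Restarting at time zero adds a continuous random function to $M$. Under (E) this function is a multiple of $e^{-\beta t}$ and does not affect (D).

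### 4.2 The Zero Kernel

When $g=0$ there is no common remainder, and we need a further assumption.

**Theorem 2.** *Let $h$ be a nonzero kernel and let $M$ have continuous positive paths. Suppose that each $M(t)$ is a bounded random variable, or that $\log M$ is Gaussian with nonnegative covariance function. If the zero kernel is compatible, then (E) holds. If $M$ is deterministic, the zero kernel is compatible exactly when (E) and (D) hold.*

For these backgrounds, a non-exponential kernel is therefore the only kernel compatible with its law. This covers power laws $\alpha(1+t)^{-p}$ with $p>1$, and positive sums of exponentials with at least two distinct rates. For a deterministic background, an exponential kernel is identified exactly when the background somewhere decays faster than the kernel.

## 5 Consequences for Low Rank Hawkes Processes

In the model of [1], the pairs $(u,i)$ are independent. Each has constant background $\Lambda_0(u,i)>0$ and kernel $h_{ui}(t)=A(u,i)e^{-t/\sigma}$. Assume $0<\sigma A(u,i)<1$. An *explanation* gives each pair a kernel $g_{ui}$ and a background $M'_{ui}$, and reproduces the joint law of all events. The backgrounds may be arbitrarily dependent, and the pairs are independent given the backgrounds.

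**Corollary 1.** *The kernels of explanations are exactly $g_{ui}=\theta_{ui}h_{ui}$, with arbitrary $\theta_{ui}\in[0,1]$. Suppose in addition that the backgrounds have densities and that, almost surely, the matrix $M'(t)$ has rank at most $d$ for almost every $t$. Then all pairs with $\theta_{ui}<1$ lie in a union of at most $d$ rows and columns.*

Without structure on the hidden preferences, no goodness-of-fit test can certify any part of $A$. Assuming that the excitation matrix has low rank does not help, since $\theta A$ has no larger rank than $A$. A rank bound on the time-varying preferences does help.

## 6 Conclusions

We have found all nonzero kernels compatible with a Hawkes process in a continuous positive random background. Ambiguity requires both an exponential kernel and a background that never decays faster than it.

Three limits should be stated. We do not decide whether the zero kernel is compatible when $h$ is exponential and a random $M$ violates (D), or when $h$ is non-exponential and $M$ lies outside the two classes of Theorem 2. Both the true and the competing model use one deterministic kernel for all events. Finally, the proofs use very rare configurations, so they do not show that the distinction is visible in a sample of practical size.

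## 7 Appendix

For ordered times $t_l$ we write $h_{jl}=h(t_j-t_l)$, $g_{jl}=g(t_j-t_l)$ and $M_l=M(t_l)$, and similarly for other functions of time. We put $(y)_s=y(y+1)\cdots(y+s-1)$ and $e_c(x)=\int_0^xe^{cy}\,dy$.

### 7.1 Proof of Proposition 1

Condition on $M$, and fix $T$ and a continuous $\xi$. Let $\psi$ and $\phi$ solve the equation in (2) for the kernels $h$ and $\theta h$. Put $v=H(\psi-\theta\phi)$. Then

$$\psi=1-(1-\phi)e^{-v},\qquad \beta v-v'=\alpha(\psi-\theta\phi),\qquad v(T)=0 .$$

Integration by parts gives $\langle M,\psi\rangle=\theta\langle M,\phi\rangle+\langle\nu,v\rangle$. By (2), it suffices to prove

$$\mathbb E\,e^{-\langle M'-\theta M,\phi\rangle}=e^{-\langle\nu,v\rangle}.\tag{4}$$

The equations above also give

$$(e^v)'=\Psi(e^v-1)-\alpha\phi\,(1-\theta e^v).\tag{5}$$

*Case $\theta=0$.* By (5), $p=e^v-1$ solves $-p'=\alpha\phi-\Psi(p)$ with $p(T)=0$. This equation has a unique solution, and it is the log-Laplace equation of the branching process [13]. A mass $x$ started at time $s$ therefore contributes the factor $e^{-xp(s)}$ to the left side of (4). Averaging over the gamma measure gives $\exp(-\langle\nu,\log(1+p)\rangle)$, which proves (4).

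*Case $0<\theta<1$.* Put $z=(1-\theta e^v)/q$. By (5), $-z'=F(z)-\theta\alpha\phi z$ with $z(T)=1$, where

$$F(z)=\frac\beta q(1-qz)\log\frac{1-qz}{\theta}-\alpha(1-z)=\sum_{k\ne1}c_k(z^k-z).$$

The last equality follows by expanding the logarithm and using $F(1)=0$. This is the backward equation for the expectation of $\exp(-\theta\alpha\int_s^T\phi K\,dt)$ when one particle starts at time $s$. Since $v=\sum_{k\ge1}(q^k/k)(1-z^k)$, the exponential formula for the Poisson arrivals gives (4). ∎

### 7.2 The Laplace Transform of a Competing Background

For the rest of the appendix, $g$ is compatible, with background $M'$. Fix $T$. Let $Q$ and $Q'$ be the laws of $M$ and $M'$ given that $[0,T]$ contains no event. Their densities are proportional to $e^{-\langle M,1\rangle}$ and $e^{-\langle M',1\rangle}$, with the same normalizing constant. Put $\kappa=e^{G1-H1}$, so that $\kappa(T)=1$.

For times $t_1<\dots<t_k$ in $[0,T]$ and $\lambda\in[0,\infty)^k$, define $m=m(\lambda)\in[0,\infty)^k$ by the backward recursion

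$$e_{h(0)}(m_l)\,\exp\Big(\sum_{j>l}h_{jl}m_j\Big)=\kappa_l\,e_{g(0)}(\lambda_l)\,\exp\Big(\sum_{j>l}g_{jl}\lambda_j\Big).\tag{6}$$

**Lemma 1.** *Let $I_l\subset[0,T]$ be intervals of length $\delta$ containing $t_l$. As $\delta\to0$, the vector $(M'(I_l)/\delta)_l$ converges in law under $Q'$ to a nonnegative vector $W$ with*

$$\mathbb E\,e^{-\sum_l\lambda_lW_l}=\mathbb E_Q\,e^{-\sum_lm_lM_l}.\tag{7}$$

*Proof.* Let $a\ge0$ be a bounded Borel function on $[0,T]$, and consider the equation

$$w_z\,e^{Hw_z}=z\kappa a\,e^{zGa}.$$

For $z\ge0$, Picard iteration gives a unique bounded solution, and $0\le w_z\le z\kappa ae^{zGa}$. The linearized equation involves the identity plus a bounded Volterra operator, which is invertible. By the implicit function theorem, $w_z$ is real-analytic in the supremum norm on some interval $(-z_0,\infty)$.

For small $z<0$, the function $\xi=-za\,e^{G1+zGa}$ takes values in $[0,1]$. The solutions in (2) for $g$ and $h$ are then $1+za$ and $1+w_z$. Hence

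$$\mathbb E\,e^{-\langle M',1+za\rangle}=\mathbb E\,e^{-\langle M,1+w_z\rangle}.$$

After shrinking $z_0$, both test functions have positive infimum for each $z>-z_0$. Both sides are therefore real-analytic in $z$, and the identity holds at $z=1$.

Take $a=\sum_l\lambda_l\delta^{-1}1_{I_l}$ and $w=w_1$. Then $w$ is supported on the intervals $I_l$, and its integral is bounded uniformly in $\delta$. For $s\in I_l$, let $V(s)$ be the integral of $w$ over the part of $I_l$ after $s$. Uniformly on $I_l$,

$$Hw=h(0)V+\sum_{j>l}h_{jl}\int_{I_j}w+o(1),$$

and the analogous formula holds for $Ga$. Also $\int_{I_l}we^{h(0)V}=e_{h(0)}(\int_{I_l}w)$. Integrating the equation for $w$ over $I_l$ and using backward induction gives $\int_{I_l}w\to m_l$.

Since $M$ is continuous, bounded convergence gives the right side of (7) as the limit of the Laplace transforms. This limit is continuous at $\lambda=0$, so the continuity theorem applies. ∎

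If $\lambda_l=0$, then $m_l=0$ and the time $t_l$ drops out of (6). The laws of the vectors $W$ are thus consistent.

**Lemma 2.** *We have $g=\theta h$ for a constant $\theta\ge0$. If $h(0)=0$, then $\theta=1$.*

*Proof.* Let $I\subset[0,T)$ be a closed interval of positive length. For $s\ge1$, let $\mathcal A_s$ be the event that $[0,T]$ contains exactly $s$ events, all in $I$. Condition both models on having exactly $s$ events up to the right end of $I$, all in $I$, and restart them there. Lemma 1, with the single time $T$, gives

$$\mathbb E\,e^{-\lambda U_s}=\mathbb E\,e^{-mV_s},\qquad e_{h(0)}(m)=e_{g(0)}(\lambda).$$

Here $V_s$ has the law of $M(T)+\sum_ih(T-t_i)$ given $\mathcal A_s$. The variable $U_s$ is the limit in law, given $\mathcal A_s$, of $S_\delta+\sum_ig(T-t_i)$, where $S_\delta=M'([T-\delta,T])/\delta$.

The probability $\mathbb P(\mathcal A_s\mid M)$ is always positive, and $\mathbb P(\mathcal A_s\mid M')$ is positive exactly when $M'(I)>0$. So the conditional laws of $M'$ given the events $\mathcal A_s$ are mutually equivalent. Choose $\ell$ such that $\mathbb P(M(T)\le\ell)>0$ and $\mathbb P(S_\delta\le\ell\mid\mathcal A_1)\ge1/2$ for small $\delta$. By equivalence, $\liminf_{\delta\to0}\mathbb P(S_\delta\le\ell\mid\mathcal A_s)>0$ for each $s$. Therefore

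$$s\min_{t\in I}g(T-t)\le\operatorname{ess\,inf}U_s\le\ell+s\max_{t\in I}g(T-t).$$

The same bounds hold for $V_s$ with $h$ in place of $g$.

As $\lambda\to\infty$ we have $m\to\infty$, and $m/\lambda$ has a limit $\theta$. This limit is $g(0)/h(0)$ if $h(0)>0$, is $1$ if $h(0)=g(0)=0$, and is $\infty$ otherwise. Comparing the exponential decay rates of the two transforms gives $\operatorname{ess\,inf}U_s=\theta\operatorname{ess\,inf}V_s$ when $\theta<\infty$, and $\operatorname{ess\,inf}V_s=0$ when $\theta=\infty$.

Divide by $s$, let $s\to\infty$, and shrink $I$ to a point. We obtain $g=\theta h$ if $\theta<\infty$. If $\theta=\infty$ we obtain $h=0$, which is excluded. ∎

We may now assume $h(0)>0$. Rescaling time preserves (E), (D) and (3), so **we take $h(0)=1$**. Fix $\varepsilon>0$ with $h\ge1/2$ on $[0,\varepsilon]$.

### 7.3 Removing the Randomness of the Background

In this subsection $\theta>0$, and $T$ and all times are rational. Put $\zeta_l=e^{-\theta\lambda_l}$ and $r_l=m_l-\theta\lambda_l$. Then (6) becomes

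$$x_l^+=\frac{\theta}{\kappa_l}\exp\Big(\sum_{j>l}h_{jl}r_j\Big),\qquad x_l=1-\zeta_l+\zeta_lx_l^+,\qquad r_l=\log\frac{x_l}{x_l^+}.\tag{8}$$

All $x_l$ are positive for $\zeta\in[0,1]^k$. Hence $r$ is holomorphic in $\zeta$ on a complex neighborhood of this cube.

Let $\Theta=(M(t)\bmod1)_t$, with $t$ ranging over the rationals in $[0,T]$.

**Lemma 3.** *For $Q$-almost every value of $\Theta$, the following holds. The conditional law of $M$ on $[0,T]$ is that of $\mu+J$, where $\mu$ is a deterministic continuous positive function and $J$ is a nonnegative random integer. The probabilities $p_j=\mathbb P(J=j)$ satisfy $p_0>0$. Moreover, there are nonnegative integer random variables $L_t$ such that, for all finite sets of times and all $\zeta\in[0,1]^k$,*

$$\mathbb E\prod_l\zeta_l^{L_l}=\sum_{j\ge0}p_j\prod_l\zeta_l^{\,j}\,e^{-r_l(\mu_l+j)}.\tag{9}$$

*Proof.* Two continuous paths with the same value of $\Theta$ differ by a constant integer. Take for $\mu$ the lowest such path with positive conditional probability. This proves the claims about $\mu$ and $J$.

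By consistency, the vectors $W$ define a process on the rational times. When every $\operatorname{Re}\lambda_l$ is large, $\zeta$ is near zero and $\operatorname{Re}m_l>0$. Both sides of (7) are holomorphic in this region, so (7) holds there. For $n\in\mathbb Z^k$, replacing $\lambda$ by $\lambda+2\pi\mathrm in/\theta$ leaves $\zeta$ and $r$ unchanged. For large real $\lambda$ we obtain

$$\mathbb E\big[e^{-2\pi\mathrm i\sum n_lW_l/\theta}\,e^{-\sum\lambda_lW_l}\big]=\mathbb E_Q\big[e^{-2\pi\mathrm i\sum n_lM_l}\,e^{-\sum m_lM_l}\big].$$

This extends to $\lambda\in(0,\infty)^k$ by real-analyticity, because $m(\lambda)>0$ there. It extends to the boundary by continuity.

Fourier coefficients determine finite measures on a countable product of circles. So $(W_t/\theta\bmod1)_t$ has the law of $\Theta$, and (7) remains true after conditioning both sides on almost any common value. One null set serves for all sets of rational times and all rational $\lambda$, hence for all $\lambda$.

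Under this conditioning, $L_t=W_t/\theta-\mu(t)$ is an integer, and (7) becomes (9) on $(0,1]^k$. The right side of (9) is bounded, because $\zeta_le^{-r_l}=e^{-m_l}\le1$ and $r$ is bounded. Thus $L_t\ge0$, and (9) extends to $[0,1]^k$. ∎

Setting one $\zeta_l$ to zero in (9) leaves only the term $j=0$. This is how we will reach a deterministic background.

**Lemma 4.** *If $t_1<t_2\le T$ and $h(t_2-t_1)<1$, then $\theta\le\kappa(t_2)$.*

*Proof.* Use these two times in (9), and suppose that $x_2^+=\theta/\kappa_2>1$. Then $x_2=1+(x_2^+-1)\zeta_2$ vanishes at a negative value of $\zeta_2$. Also $x_1^+$ is a constant multiple of $x_2^{h_{21}}$. Extracting the coefficient of $\zeta_1^i$ gives

$$\mathbb E[\zeta_2^{L_2};L_1=i]=\sum_{j\le i}C_{ij}\,p_j\,\zeta_2^{\,j}\,x_2^{\,h_{21}\mu_1-\mu_2-j(1-h_{21})}\,(1-x_1^+)^{i-j},$$

with constants $C_{ij}>0$. The right side is real-analytic on the half-line $x_2>0$, which contains all $\zeta_2\ge0$. By Pringsheim's theorem the left side is entire, so the right side stays bounded as $x_2\downarrow0$.

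If $p_i>0$, the term $j=i$ has the strictly smallest exponent of $x_2$, and this exponent must be nonnegative. Since $h_{21}<1$, only finitely many $p_i$ are positive.

Now $\mathbb E\,\zeta_2^{L_2}=\sum_jp_j\zeta_2^{\,j}(x_2^+/x_2)^{\mu_2+j}$ is a finite sum. The same argument shows that it is bounded as $x_2\downarrow0$. But its last nonzero term dominates and diverges, because $\mu_2>0$. This is a contradiction. ∎

### 7.4 A Rigidity Lemma for Gamma Laws

Fix $0\le t_0<t_1<t_*\le t_1+\varepsilon$. Given a grid $t_1<\dots<t_k=t_*$ and numbers $\mu_1,\dots,\mu_k\ge0$, define $B_l(s)=b_l+s\pi_l$ by the triangular system

$$\sum_{l=1}^{j}h_{jl}B_l(s)=\mu_j+s\,h_{j0},\qquad j=1,\dots,k.\tag{10}$$

For any numbers $\Delta_j$, exchanging the order of summation gives

$$\sum_{j=1}^k(\mu_j+sh_{j0})\Delta_j=\sum_{l=1}^kB_l(s)\sum_{j=l}^kh_{jl}\Delta_j.\tag{11}$$

**Lemma 5.** *Suppose there is a constant $C$ such that grids of arbitrarily small mesh have the following property. There are numbers $\mu_j\ge0$ with $\mu_k\le C$, and probability laws $P_{s,R}$, $s=1,2,3$, of a nonnegative vector $(Y_2,\dots,Y_k)$, such that:*

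*(a) $P_{2,R}(F)^2\le C\,P_{1,R}(F)\,P_{3,R}(F)$ for all bounded measurable $F\ge0$, where $P(F)=\int F\,dP$;*

*(b) as $R\to\infty$, $P_{s,R}\big(e^{-\sum_{l\ge2}(\tau_l-1)Y_l}\big)\to\prod_{l\ge2}\tau_l^{-B_l(s)}$ for all $\tau_l\ge1$.*

*Then $h(t_*-t_0)=h(t_*-t_1)\,h(t_1-t_0)$.*

*Proof.* By (b), $B_l(s)\ge0$ for $l\ge2$ and $s=1,2,3$. Moreover, $P_{s,R}$ converges weakly to a product of gamma laws with shapes $B_l(s)$, where shape zero means the point mass at zero. Put $q_l=B_l(2)$. Then $|\pi_l|\le q_l$ for $l\ge2$.

Inequality (a) passes to the limit for continuous $F$. Let $F$ depend only on the coordinates $l\ge2$ with $\pi_l\ne0$, and concentrate it near the point where all of them equal one. A gamma law of shape $B$ has density $e^{-1}/\Gamma(B)$ at one, read as zero if $B=0$. With products and sums over these coordinates, it follows that $q_l>|\pi_l|$ and

$$C\ge\prod_l\frac{\Gamma(q_l-\pi_l)\Gamma(q_l+\pi_l)}{\Gamma(q_l)^2}\ge\prod_l\frac{q_l^2}{q_l^2-\pi_l^2}\ge\exp\sum_l\frac{\pi_l^2}{q_l^2}.\tag{12}$$

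The middle inequality uses $\Gamma(x)=\Gamma(1+x)/x$ and the log-convexity of $\Gamma$.

We have $q_1\ge0$ and $h_{kl}\ge1/2$ for $l\ge1$. Equation (10) with $j=k$ therefore gives $\sum_lq_l\le C'$, for a constant $C'$ independent of the grid. Since $\pi_1=h_{10}\le q_1$, also $\sum_l|\pi_l|\le C'$. Subtracting consecutive equations for $\pi$ yields

$$\pi_j=h_{j0}-h_{j-1,0}+\sum_{l=1}^{j-1}(h_{j-1,l}-h_{jl})\pi_l,\qquad j\ge2 .$$

By uniform continuity of $h$ on compact sets, $\max_{j\ge2}|\pi_j|\to0$ with the mesh.

Fix $\eta>0$. At most $C'/\eta$ indices have $q_l>\eta$, so their contribution to $\sum_{l\ge2}|\pi_l|$ tends to zero. By (12) and the Cauchy–Schwarz inequality, the other indices contribute at most $(\eta C'\log C)^{1/2}$. Hence $\sum_{l\ge2}|\pi_l|\to0$.

Finally, $h_{k0}-h_{k1}h_{10}=\sum_{l\ge2}h_{kl}\pi_l\to0$, and the left side does not depend on the grid. ∎

Suppose the conclusion of Lemma 5 holds for all rational $t_0<t_1<t_*<t_1+\varepsilon$. By continuity, $h(a+x)=h(a)h(x)$ for all $a\ge0$ and $0\le x\le\varepsilon$. Thus $h(t)=e^{-\beta t}$, and integrability gives $\beta>0$. This is (E).

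### 7.5 Proof of Theorem 1

Sufficiency is Proposition 1. For necessity, let $g\ne0,h$ be compatible. By Lemma 2 we may take $h(0)=1$ and $g=\theta h$, with $\theta>0$ and $\theta\ne1$. Since $h$ is continuous and integrable, $h(T)<1$ for some rational $T$. Lemma 4 with $t_1=0$ and $t_2=T$ gives $\theta<1$.

**The kernel is exponential.** Fix rationals $t_0<t_1<t_*<T<t_1+\varepsilon$, and fix one value of $\Theta$ for which Lemma 3 holds. Take a rational grid $t_1<\dots<t_k=t_*$ and put $t_{k+1}=T$.

Apply (9) to the times $t_0,\dots,t_{k+1}$ with $\zeta_1=0$. Multiply it by $\zeta_0^{\mu_0}$, and set $\zeta_0=1/(1-z)$ with $z\le0$. By (8),

$$\zeta_0^{\mu_0}e^{-r_0\mu_0}=(1-z/x_0^+)^{-\mu_0}.$$

Differentiating $s$ times in $z$ and letting $z\uparrow0$ gives

$$\mathbb E\Big[(\mu_0+L_0)_s\prod_{l=2}^{k+1}\zeta_l^{L_l};\,L_1=0\Big]=p_0\,(\mu_0)_s\Big(\frac{\kappa_0}{\theta}\Big)^s\exp\Big(-\sum_{j=1}^{k+1}(\mu_j+sh_{j0})\,r_j\Big).\tag{13}$$

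Here $x_{k+1}^+=\theta$ and $x_{k+1}=1-(1-\theta)\zeta_{k+1}$. With the other $\zeta_l$ fixed in $[0,1]$, the right side is real-analytic for $0\le\zeta_{k+1}<1/(1-\theta)$. By Pringsheim's theorem, (13) holds on this whole interval. We may therefore choose $\zeta_{k+1}$ so that $r_{k+1}=-R^2$.

For $2\le l\le k$, set

$$\epsilon_l=\frac\theta{\kappa_l}\exp\Big(-R^2h_{k+1,l}+R\sum_{j=l}^kh_{jl}\Big),\qquad \zeta_l=e^{-\tau_l\epsilon_l}.$$

Since $h_{k+1,l}\ge1/2$, we have $\epsilon_l\to0$ as $R\to\infty$. By (8),

$$x_l^+=\epsilon_l\,e^{-R}\exp\sum_{j=l+1}^kh_{jl}(r_j-R).$$

We argue by backward induction from $l=k$. If $r_j-R$ is bounded for $l<j\le k$, then $x_l^+=o(\epsilon_l)$, so $x_l=\tau_l\epsilon_l(1+o(1))$. Hence $r_l-R$ is bounded and

$$\sum_{j=l}^kh_{jl}(r_j-R)\to\log\tau_l,\qquad2\le l\le k.$$

For $l=1$ we have $x_1=1$, so $\sum_{j=1}^kh_{j1}r_j$ does not depend on $\tau$. Put $\Delta_j=r_j(\tau)-r_j(1,\dots,1)$ and $\tau_1=1$. We have shown that

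$$\sum_{j=l}^kh_{jl}\Delta_j\to\log\tau_l,\qquad1\le l\le k.\tag{14}$$

Let $Z_s$ be the value of (13) at $\tau=(1,\dots,1)$. Let $P_{s,R}$ be the law of $Y_l=\epsilon_lL_l$, $2\le l\le k$, under the probability measure whose density is the integrand of (13) at this $\tau$, divided by $Z_s$. Equations (11), (13) and (14) give condition (b) of Lemma 5.

For $y\ge0$ we have $(y)_2^2\le(y)_1(y)_3$. The Cauchy–Schwarz inequality therefore gives condition (a), with constant

$$\frac{Z_1Z_3}{Z_2^2}=\frac{\mu_0+2}{\mu_0+1}\le2 .$$

The number $\mu_k=\mu(t_*)$ does not depend on the grid. Lemma 5 applies and proves (E).

**The background satisfies (D).** Take any rationals $t_1<t_2=T$ and set $\zeta_1=0$ in (9). Then $\mathbb E[\zeta_2^{L_2};L_1=0]$ is a positive multiple of

$$\big(1-(1-\theta)\zeta_2\big)^{-(\mu_2-h_{21}\mu_1)}.$$

It must be nondecreasing in $\zeta_2$, so $\mu_2\ge h_{21}\mu_1$. Since $h_{21}<1$, also $\mu_2+J\ge h_{21}(\mu_1+J)$. This holds for almost every value of $\Theta$, and $Q$ is equivalent to the law of $M$. Thus $M(t_2)\ge e^{-\beta(t_2-t_1)}M(t_1)$ almost surely. Continuity of the paths gives (D).

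**The factor satisfies (3).** Under (E), Lemma 4 applies with $t_1=0$, $t_2=1$ and any rational $T\ge1$. It gives

$$\theta\le\exp\Big(-(1-\theta)\int_0^{T-1}h\Big).$$

Letting $T\to\infty$ proves (3). ∎

### 7.6 Proof of Theorem 2

Let $g=0$ be compatible. By Lemma 2 we may take $h(0)=1$. Fix $t_0<t_1<t_*=T<t_1+\varepsilon$ and a grid as in Section 7.4. Recursion (6) now reads

$$e^{m_l}=1+\kappa_l\lambda_l\exp\Big(-\sum_{j>l}h_{jl}m_j\Big).$$

Differentiating (7) $s$ times in $\lambda_0$ and letting $\lambda_0\downarrow0$ gives

$$\mathbb E\big[W_0^s\,e^{-\sum_{l\ge1}\lambda_lW_l}\big]=\kappa_0^s\,\mathbb E_Q\Big[(M_0)_s\exp\Big(-\sum_{j\ge1}(M_j+sh_{j0})\,m_j\Big)\Big].\tag{15}$$

Both classes of backgrounds have finite moments, so these quantities are finite.

**Concentrating the background.** Let $S\subset[0,\infty)^k$ be the support of $(M_1,\dots,M_k)$. The concave function $v\mapsto\min_{x\in S}v\cdot x$ is differentiable almost everywhere on $(0,\infty)^k$, and at such points the minimizer is unique. Choose such a $v$ with $v_k\ge\sum_{l<k}v_l$, and call its minimizer $\mu$. If $\mathbb P(\sup_{[0,T]}M\le\ell)>0$, then $v_k\mu_k\le\ell\sum_lv_l$. So $\mu_k\le2\ell$ for every grid.

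Outside any neighborhood of $\mu$ in $S$, we have $v\cdot x\ge v\cdot\mu+c(1+|x|)$ for some $c>0$. Consequently, any finite measure with support $S$, tilted by $e^{-Rv\cdot x}$ and normalized, has a moment generating function that converges locally uniformly to that of the point mass at $\mu$. This applies to $Q$ weighted by $(M_0)_s$, since $M_0>0$.

Set $\epsilon_l=\kappa_l^{-1}\exp(R\sum_{j\ge l}h_{jl}v_j)$ and $\lambda_l=\tau_l\epsilon_l$, with $\tau_1=1$. Backward induction gives

$$\sum_{j\ge l}h_{jl}(m_j-Rv_j)\to\log\tau_l .$$

Define $Z_s$ and $P_{s,R}$ from (15) at $\tau=(1,\dots,1)$ as before, now with $Y_l=\epsilon_lW_l$. The concentration just proved, together with (11), gives condition (b) of Lemma 5.

**Bounding the constant.** Condition (a) holds with constant $Z_1Z_3/Z_2^2$. Put $V=\exp(-\int_0^TM-\sum_{j\ge1}m_jM_j)$. The factors of (15) that are geometric in $s$ cancel, and $(M_0)_2\ge M_0$. Hence

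$$\frac{Z_1Z_3}{Z_2^2}\le\frac{\mathbb E[M_0(M_0+1)(M_0+2)V]}{\mathbb E[M_0V]}.$$

If $M_0$ is bounded, this ratio is bounded independently of $R$ and the grid.

In the log-Gaussian case, let $\mathbb E^*$ denote expectation weighted by $M_0/\mathbb EM_0$. Under this weighting, $\log M$ is Gaussian with the same covariance. Pitt's theorem [14] states that increasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. Since $V$ is decreasing in $M$, approximating its integral by Riemann sums bounds the ratio by $\mathbb E^*[(M_0+1)(M_0+2)]$.

In both cases Lemma 5 proves (E).

If $M$ is deterministic, take $k=2$. Under (E) we have $\pi_2=0$, so condition (b) gives $B_2(s)=M(t_2)-h_{21}M(t_1)\ge0$. This holds for all sufficiently close $0<t_1<t_2$, and (D) follows by continuity. The converse is Proposition 1. ∎

### 7.7 Proof of Corollary 1

Theorem 1, applied to each pair, gives $g_{ui}=\theta_{ui}h_{ui}$ with $\theta_{ui}\in[0,1]$. Conversely, (D) holds for a constant background, and (3) holds because $\sigma A(u,i)<1$. Independent copies of the construction in Section 3.2 therefore realize every such array. Pairs with $\theta_{ui}=1$ keep their original background.

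The array $(\theta_{ui})$ determines the joint law of the backgrounds. Indeed, the joint version of (2) determines $\mathbb E\exp(-\sum_{u,i}\langle M'_{ui},1-a_{ui}\rangle)$ for all sufficiently small $a_{ui}\ge0$, and these values determine the law on $[0,T]$. So the backgrounds have the law of our independent constructions. In those constructions the entries of $M'(t)$ are independent. Each entry with $\theta_{ui}<1$ is nonconstant, since it contains a nontrivial Poisson sum.

Suppose that $d+1$ such entries lie in distinct rows and columns. Given the other entries, the corresponding minor is a multi-affine polynomial in these $d+1$ variables, and their product has coefficient $\pm1$. A nonzero multi-affine polynomial in independent nonconstant variables is nonzero with positive probability. This holds at every $t$, which contradicts the rank bound by Fubini's theorem.

The pairs with $\theta_{ui}<1$ thus contain no matching of size $d+1$. By König's theorem, they are covered by at most $d$ rows and columns. ∎
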